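# The Pseudomonotone Split Variational Inequality Problem Without Weak Continuity: Failure of Halpern Extragradient Methods and a Strongly Convergent Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**
Convergence theorems for Halpern-type extragradient methods for the pseudomonotone split variational inequality problem (SVIP) usually assume a form of weak continuity. We show that this assumption cannot be deleted, however the parameters are tuned. We construct a single SVIP, with Lipschitz continuous pseudomonotone mappings and a unique solution, on which the method of Huy, Hien and Anh fails to converge to the solution, even weakly, for every admissible choice of parameters and every starting point outside a hyperplane. The same problem defeats a general class of explicit anchored schemes whose step sizes for the two mappings are bounded and comparable.

We then give a method that needs no weak continuity. It converges strongly to the nearest solution of a solvable SVIP whenever each mapping is hemicontinuous and pseudomonotone on a convex set that contains its constraint set and has an interior point in it, for instance on the whole space. An iteration uses two projections and one evaluation of each mapping. No Lipschitz condition, line search or operator norm is involved.

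**Keywords** Split variational inequality problem · Pseudomonotone mapping · Weak continuity · Halpern method · Strong convergence · Counterexample

**Mathematics Subject Classification (2010)** 47J20 · 47J25 · 65K15

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. For a mapping $F$ defined on $C$, write
$$\mathrm{Sol}(C,F)=\{x\in C:\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
The split variational inequality problem (SVIP) of Censor, Gibali and Reich [5] asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,F_1):Ax\in \mathrm{Sol}(Q,F_2)\}.$$
The case $F_1=0$, $F_2=0$ is the split feasibility problem [3].

Many methods for the SVIP are built from the extragradient step [11] or from its subgradient version [4],
$$T^{C,F}_\lambda(x)=P_{T}(x-\lambda F(y)),\qquad y=P_C(x-\lambda F(x)),\qquad T=\{w:\langle x-\lambda F(x)-y,w-y\rangle\le0\}.$$
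Kraikaew and Saejung [12] added a Halpern step and obtained strong convergence for one monotone inequality. Huy, Hien and Anh [7] treated the SVIP with Lipschitz continuous pseudomonotone mappings by the scheme
$$\begin{cases}y^n=x^n+\delta_nA^*\big(T^{Q,F_2}_{\mu_n}(Ax^n)-Ax^n\big),\\ x^{n+1}=\alpha_nx^0+(1-\alpha_n)T^{C,F_1}_{\lambda_n}(y^n).\end{cases}\tag{1}$$
Here $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\delta_n$ stays in a compact subinterval of $(0,1/(\|A\|^2+1))$. The self-adaptive step sizes $\lambda_n,\mu_n$ are nonincreasing and have positive limits. They proved that $x^n\to P_\Omega(x^0)$ if $\Omega\neq\emptyset$ and both mappings also satisfy
$$\limsup_{n\to\infty}\langle F(x^n),y-y^n\rangle\le\langle F(\bar x),y-\bar y\rangle\quad\text{whenever } x^n\rightharpoonup\bar x,\ y^n\rightharpoonup\bar y.\tag{2}$$

Conditions of this kind are customary for pseudomonotone problems. Sequential weak continuity is assumed in [18, 19], and weak lower semicontinuity of $\|F(\cdot)\|$ in [16]. They serve to show that a weak limit of points with vanishing residuals is a solution. In infinite dimensions they are restrictive. For example, the mapping $(\sin\|x\|+2)a^0$, used on $\mathbb R^4$ in [7], violates all three. The projection method of Bauschke, Chen and Wang [1] for quasi-nonexpansive mappings avoids such conditions, but its $n$th step projects onto an intersection of $n$ half-spaces.

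Two questions arise. Does (1), or some variant of it, converge without (2)? If not, does any method with a fixed amount of work and storage per iteration?

Theorem 2 answers the first question negatively for a wide class of schemes. Its counterexample is fixed before the method, the parameters and the starting point are chosen. Theorem 1 answers the second question positively for hemicontinuous mappings that are pseudomonotone on the whole space, and more generally under condition (B) below. To our knowledge, it is the first strong convergence theorem for the pseudomonotone SVIP that combines fixed work and storage with no continuity beyond hemicontinuity.

Several ingredients have a history. Normalized steps are classical in quasiconvex minimization, where a ball contained in all the cutting half-spaces makes them effective [10]. Two vanishing parameters on different scales occur in iterative regularization [2]. Tying local variables to a central one is the idea of elastic averaging [20], and a running average stabilizes the golden ratio algorithm [13]. The linear part of the counterexample is a Friedrichs model [6], in which one mode is coupled to a continuous spectrum, and its analysis uses a positive commutator in the spirit of Kato [9].

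Section 2 collects the tools. Section 3 presents the new algorithm and proves its convergence. Section 4 contains the counterexample.

## 2 Preliminaries

Throughout this section, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$.

**Definition 1** Let $U\subset\mathcal H$ be convex. A mapping $F:U\to\mathcal H$ is

(i) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in U$;

(ii) *hemicontinuous* if $t\mapsto\langle F(x+t(y-x)),h\rangle$ is continuous on $[0,1]$ for all $x,y\in U$ and $h\in\mathcal H$.

By contraposition, (i) is equivalent to
$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle>0.\tag{3}$$
The *normalization* of $F$ is $N(x)=F(x)/\|F(x)\|$, with $N(x)=0$ if $F(x)=0$.

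**Definition 2** The pair $(C,F)$ satisfies *condition* (B) if $F$ is pseudomonotone and hemicontinuous on a convex set $U\supset C$, and at least one of the following holds:

(a) $C\cap\operatorname{int}U\ne\emptyset$;

(b) $F$ is sequentially weakly continuous on $C$.

Our interest is in (a). It holds if $U=\mathcal H$, and also if $U=C$ has an interior point. Alternative (b) is included so that the setting of [7] is covered too.

**Lemma 1** (Minty's lemma) *If $F$ is pseudomonotone and hemicontinuous on $C$, then*
$$\mathrm{Sol}(C,F)=\{p\in C:\langle F(w),w-p\rangle\ge0\ \ \forall w\in C\}.$$
*In particular, this set is closed and convex.*

*Proof* The inclusion $\subset$ is pseudomonotonicity. For the converse, take $w=p+t(c-p)$ with $c\in C$, divide by $t$, and let $t\to0^+$. □

The next lemma takes the place of weak continuity.

**Lemma 2** *Let $(C,F)$ satisfy* (B). *If $y^k\in C$ and $y^k\rightharpoonup p\notin\mathrm{Sol}(C,F)$, then there are $w\in C$ and $\rho>0$ such that*
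$$\langle N(y^k),y^k-w\rangle\ge\rho\quad\text{for all large }k.$$

*Proof* Let $G=\{z\in U:\langle F(z),p-z\rangle>0\}$. Weak convergence and (3) show that, for each $z\in G$,
$$\langle F(y^k),y^k-z\rangle>0\quad\text{for all large }k.\tag{4}$$
Since $p\in C$ is not a solution, there is $c\in C$ with $\langle F(p),p-c\rangle>0$. In case (a), we move $c$ slightly towards a point of $C\cap\operatorname{int}U$, so that $c\in\operatorname{int}U$. By hemicontinuity, $w=p+t(c-p)$ lies in $C\cap G$ for some small $t>0$. In case (a) it also lies in $\operatorname{int}U$. By (4), after discarding finitely many terms,
$$\sigma_k:=\langle F(y^k),y^k-w\rangle>0.$$
It remains to show that $\{F(y^k)/\sigma_k\}$ is bounded.

*Case* (a). Let $h\in\mathcal H$. By hemicontinuity, $w\pm\varepsilon h\in G$ for some $\varepsilon>0$. Then (4) gives $\varepsilon|\langle F(y^k),h\rangle|<\sigma_k$ for large $k$. Thus $\{F(y^k)/\sigma_k\}$ is weakly bounded, and the uniform boundedness principle applies.

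*Case* (b). By (3), $z=(w+p)/2$ lies in $G$. Hence, for large $k$,
$$\sigma_k\ge\langle F(y^k),z-w\rangle\longrightarrow\tfrac12\langle F(p),p-w\rangle>0.$$
The sequence $\{F(y^k)\}$ is bounded because it converges weakly. □

**Lemma 3** *Let $\alpha_n,\omega_n\ge0$ satisfy $\sum\alpha_n=\infty$ and, for some $K$,*
$$\sum_{n=k}^{l}\omega_n\le K\Big(1+\sum_{n=k}^{l}\alpha_n\Big)\quad\text{for all large $k$ and all } l\ge k.\tag{5}$$
*Let $\{b_n\}$ be a bounded real sequence with $b_{n+1}-b_n\to0$, and let $c\in\mathbb R$, $\gamma>0$, $\varepsilon_n\to0$. Suppose that*
$$b_{n+1}-b_n\ge\gamma\alpha_n-\varepsilon_n\omega_n$$
*for all large $n$ with $b_n<c$. Then $\liminf b_n\ge c$.*

*Proof* Fix $\varepsilon\in(0,\gamma)$. If $k$ is large and $b_n<c$ for $k\le n\le l$, then
$$b_{l+1}-b_k\ge(\gamma-\varepsilon)\sum_{n=k}^l\alpha_n-\varepsilon.$$
Since $\{b_n\}$ is bounded, it follows that $b_n\ge c$ infinitely often. For large $n$ with $b_n<c$, let $k-1$ be the last index before $n$ with $b_{k-1}\ge c$. Then $b_n\ge b_k-\varepsilon\ge c-\varepsilon-|b_k-b_{k-1}|$, and $k\to\infty$ as $n\to\infty$. □

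## 3 The Algorithm and Convergence Analysis

Let $N_1,N_2$ be the normalizations of $F_1,F_2$. Each inequality receives its own variable, and both variables are tied to the main iterate. This prevents the two normalized directions from cancelling each other.

**Algorithm 1**

**Step 0.** Choose positive sequences $\{\alpha_n\},\{\eta_n\}$ with
$$\frac{\alpha_n}{\eta_n}\to0,\qquad\frac{\eta_n^2}{\alpha_n}\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,$$
for example $\alpha_n=(n+2)^{-1}$ and $\eta_n=(n+2)^{-2/3}$.

**Step 1.** Take $x^0\in\mathcal H_1$, $y^0\in C$, $v^0\in Q$, and put $n:=0$.

**Step 2.** Compute
$$\begin{aligned}y^{n+1}&=P_C\big(y^n+\eta_n(x^n-y^n)-\eta_nN_1(y^n)\big),\\ v^{n+1}&=P_Q\big(v^n+\eta_n(Ax^n-v^n)-\eta_nN_2(v^n)\big).\end{aligned}$$

**Step 3.** Compute
$$x^{n+1}=\alpha_nx^0+(1-\alpha_n)x^n+\eta_n(y^n-x^n)+\eta_nA^*(v^n-Ax^n).$$

**Step 4.** Increase $n$ by one and return to Step 2.

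The conditions in Step 0 imply that $\eta_n\to0$ and $\sum\eta_n=\infty$.

**Theorem 1** *Suppose that $(C,F_1)$ and $(Q,F_2)$ satisfy* (B) *and that $\Omega\ne\emptyset$. Then the sequences of Algorithm 1 satisfy $x^n\to x^*$, $y^n\to x^*$ and $v^n\to Ax^*$, where $x^*=P_\Omega(x^0)$.*

*Proof* By Lemma 1, $\Omega$ is closed and convex. Put
$$\begin{aligned}E_n&=\|x^n-x^*\|^2+\|y^n-x^*\|^2+\|v^n-Ax^*\|^2,\\ D_n&=\|x^n-y^n\|^2+\|Ax^n-v^n\|^2,\\ \beta_n&=\langle x^0-x^*,x^n-x^*\rangle.\end{aligned}$$
The letter $K$ denotes positive constants independent of $n$.

**Step 1** The sequence $\{E_n\}$ is bounded.

For every $w\in C$, nonexpansiveness of $P_C$ gives
$$\begin{aligned}\|y^{n+1}-w\|^2\le{}&\|y^n-w\|^2+2\eta_n\langle x^n-y^n,y^n-w\rangle\\&-2\eta_n\langle N_1(y^n),y^n-w\rangle+2\eta_n^2(1+D_n).\end{aligned}\tag{6}$$
The same inequality holds for $w\in Q$ with $v^n,Ax^n,N_2$ in place of $y^n,x^n,N_1$. We use these with $w=x^*$ and $w=Ax^*$, respectively. By Lemma 1, the terms containing $N_1,N_2$ can be dropped. Adding the expansion of $\|x^{n+1}-x^*\|^2$, we obtain
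$$\begin{aligned}E_{n+1}\le{}&E_n-2\eta_nD_n-2\alpha_n\|x^n-x^*\|^2+2\alpha_n\beta_n\\&+K\eta_n^2(1+D_n)+K\alpha_n^2(1+\|x^n-x^*\|^2).\end{aligned}$$
For large $n$ we have $K\eta_n\le\frac12$, $K\alpha_n\le1$ and $\alpha_n\le\eta_n/2$. Also, $D_n+\|x^n-x^*\|^2\ge\gamma E_n$ with $\gamma=1/(3+2\|A\|^2)$. Hence, for large $n$,
$$E_{n+1}\le(1-\gamma\alpha_n)E_n-\eta_nD_n+\alpha_n(2\beta_n+\varepsilon_n),\tag{7}$$
where $\varepsilon_n=K(\eta_n^2/\alpha_n+\alpha_n)\to0$. Since $2\beta_n\le\frac\gamma2E_n+K$, this gives $E_{n+1}\le(1-\frac\gamma2\alpha_n)E_n+K\alpha_n$. So $\{E_n\}$ is bounded. Consequently the increments of $x^n,y^n,v^n$ are $O(\eta_n)$, and
$$|D_{n+1}-D_n|\le K\eta_n.\tag{8}$$

Divide the large integers into consecutive blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ with $1\le\sum_{n\in I_k}\eta_n\le2$. Then $\sum_{n\in I_k}\alpha_n\to0$. Put
$$\Delta_k=\sum_{n\in I_k}\eta_nD_n,\qquad b_k=\max_{n\in I_k}(2\beta_n+\varepsilon_n).$$

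**Step 2** Along any subsequence on which $\Delta_k\to0$, we have $\limsup b_k\le0$.

Passing to a further subsequence, we may assume that $b_k$ tends to this upper limit and that $x^{n_k}\rightharpoonup p$. If $k$ is large and $D_n\ge\delta>0$ for some $n\in I_k$, then (8) and $\eta_n\to0$ give $\Delta_k\ge\frac\delta4\min\{1,\frac{\delta}{2K}\}$. Therefore $\max_{n\in I_k}D_n\to0$. Since $\|x^{n+1}-x^n\|\le K(\alpha_n+\eta_n\sqrt{D_n})$, it follows that
$$\max_{n_k\le n\le n_{k+1}}\big(\|x^n-x^{n_k}\|+\|y^n-x^{n_k}\|+\|v^n-Ax^{n_k}\|\big)\to0.\tag{9}$$
Thus the points $y^n$ in the selected blocks, listed in order, converge weakly to $p$.

Suppose that $p\notin\mathrm{Sol}(C,F_1)$. By Lemma 2, there are $w\in C$ and $\rho>0$ with $\langle N_1(y^n),y^n-w\rangle\ge\rho$ throughout all sufficiently late selected blocks. Summing (6) over such a block gives
$$\|y^{n_{k+1}}-w\|^2-\|y^{n_k}-w\|^2\le-2\rho+o(1).$$
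By (9), the left side tends to zero, a contradiction. Hence $p\in\mathrm{Sol}(C,F_1)$. The same argument applied to $v^n$ gives $Ap\in\mathrm{Sol}(Q,F_2)$. So $p\in\Omega$, and (9) yields
$$b_k\to2\langle x^0-x^*,p-x^*\rangle\le0.$$

**Step 3** We prove that $E_n\to0$.

Let $\theta_k=1-\prod_{n\in I_k}(1-\gamma\alpha_n)$. Then $\theta_k\to0$ and $\sum\theta_k=\infty$. Iterating (7) over $I_k$, we get, for large $k$,
$$E_{n_{k+1}}\le(1-\theta_k)E_{n_k}+\theta_kb_k/\gamma-\Delta_k/2.$$
Fix $\varepsilon>0$. By Step 2, there is $\delta>0$ such that $\Delta_k\ge\delta$ for every large $k$ with $b_k>\varepsilon$. For such $k$, the last two terms eventually have a negative sum, because $\{b_k\}$ is bounded. Therefore, for all large $k$,
$$E_{n_{k+1}}\le(1-\theta_k)E_{n_k}+\theta_k\varepsilon/\gamma.$$
This implies $\limsup E_{n_k}\le\varepsilon/\gamma$, and hence $E_{n_k}\to0$. Finally, (7) gives $E_n\le E_{n_k}+K\sum_{j\in I_k}\alpha_j$ for $n\in I_k$. □

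**Remark 1** (i) Taking constant sequences $y^n$ in (2) shows that (2) implies sequential weak continuity. Thus the problems of [7, Theorem 1] satisfy (B) through (b). The monotone problems of [7, Remark 2] satisfy it through (a).

(ii) Condition (B) does not cover a mapping that is pseudomonotone only on a set with empty interior and is not weakly continuous there. We make no claim in that case.

The gradient of a pseudoconvex function is pseudomonotone [8], and the corresponding variational inequality characterizes its minimizers. This gives the following consequence.

**Corollary 1** *Let $f_1,f_2$ be continuously differentiable pseudoconvex functions on open convex sets containing $C$ and $Q$, respectively. Suppose that*
$$\Omega=\{x\in\operatorname{argmin}_Cf_1:Ax\in\operatorname{argmin}_Qf_2\}$$
*is nonempty. Then Algorithm 1 with $F_i=\nabla f_i$ converges strongly to $P_\Omega(x^0)$.*

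## 4 A Counterexample

Let $X$ be the Paley–Wiener space of real functions $\xi\in L^2(\mathbb R)$ whose Fourier transforms vanish outside $[-1,1]$. Each $\xi\in X$ is smooth and tends to zero at $\pm\infty$. Moreover, $\xi'\in X$, $\|\xi'\|\le\|\xi\|$ and $\sup|\xi|\le\|\xi\|$.

Let $e\in X$ be the positive multiple of $(1-\cos t)/t^2$ with $\|e\|=1$. It is integrable and positive almost everywhere. Put $\chi(t)=\int_{-\infty}^te$ and $\chi_\infty=\int_{\mathbb R}e$.

For $x=(s,\xi)$ in $\mathcal H=\mathbb R\times X$, define
$$p(x)=\int e\,\xi,\qquad q(x)=\int e\,\xi^2,\qquad\tau(s)=\frac{s^4}{1+s^2},\qquad d(x)=\max\{\tau(s)-\|\xi\|^2,0\}.$$
The quadratic form $q$ vanishes only when $\xi=0$. It is sequentially weakly continuous, because a weakly convergent sequence in $X$ converges pointwise and boundedly.

The operators
$$Mx=(p(x),-se),\qquad Sx=(0,\xi')$$
are bounded, linear and skew-adjoint. We consider the SVIP with $C=Q=\mathcal H_1=\mathcal H_2=\mathcal H$, $A=I$ and
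$$\begin{aligned}F_1(x)&=g_1(x)Mx,&g_1(x)&=\exp(-\|x\|^2)\big(d(x)^6+q(x)^6\big),\\F_2(x)&=g_2(x)Sx,&g_2(x)&=\exp(-\|x\|^2)\,q(x)^4.\end{aligned}\tag{10}$$

**Lemma 4** *The mappings* (10) *are Lipschitz continuous and pseudomonotone on $\mathcal H$, and $\Omega=\{0\}$.*

*Proof* Both mappings are continuously differentiable, and the Gaussian factor makes their derivatives bounded. Each has the form $gL$, where $L$ is skew-adjoint, $g\ge0$, and $g(x)>0$ whenever $Lx\ne0$. Hence $\langle F_i(x),y-x\rangle\ge0$ implies $\langle Ly,y-x\rangle=\langle Lx,y-x\rangle\ge0$, and so $\langle F_i(y),y-x\rangle\ge0$. Finally, $F_2(x)=0$ forces $\xi=0$, and $F_1(x)=0$ forces $s=0$. □

The example works as follows. Motion along $-M$ converts part of $s$ into a bump in $\xi$. Motion along $-S$ carries the bump to infinity without changing its norm. Once $\|\xi\|^2\ge\tau(s)$, the mapping $F_1$ is almost switched off, although the escaped bumps contribute nothing to a weak limit. The anchor keeps shrinking $\xi$, and $F_1$ does just enough work to restore it.

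We study all sequences that satisfy, for large $n$,
$$x^{n+1}=x^n+\alpha_n(u^n-x^n)-\sum_{i=1}^2\sum_{j=1}^mc^n_{ij}F_i(y^n_{ij}),\tag{11}$$
where $m$ is fixed and the following conditions hold for some $K>0$ and $\vartheta\in(0,1)$.

- (S₁) $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $u^n$ converges strongly to a point $u$, called the anchor.
- (S₂) There is a nonincreasing sequence $\eta_n\ge0$ with $|c^n_{ij}|\le K\eta_n$ and $c_i^n:=\sum_jc^n_{ij}\ge\eta_n$ for $i=1,2$.
- (S₃) $\|y^n_{ij}-x^n\|\le K\max_{k\le n}\vartheta^{n-k}\big(\|F_1(x^k)\|+\|F_2(x^k)\|+\alpha_k\big)$.

The rule for choosing the parameters is unrestricted. They may depend on the iterates and on the problem, and $\eta_n$ may be constant or vanishing.

**Theorem 2** *Let $F_1,F_2$ be given by* (10), *and let $\{x^n\}$ satisfy* (11) *and* (S₁)–(S₃) *with an anchor $u=(a,\zeta)$, $a\ne0$. Let $\sigma\neq0$ be the unique real root of $\sigma+\sigma^3/(1+\sigma^2)=a$.*

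(i) *If $\{x^n\}$ is bounded and $F_1(x^n)\to0$, $F_2(x^n)\to0$, then $x^n\rightharpoonup(\sigma,0)$, which is not a solution.*

(ii) *In any case, $\{x^n\}$ does not converge weakly to the solution $0$.*

*Proof* If $x^n\rightharpoonup0$, then $\{x^n\}$ is bounded, $d(x^n)\to0$ and $q(x^n)\to0$. Hence $F_i(x^n)\to0$, and (i) gives a contradiction. So it suffices to prove (i). Both mappings are odd, so we may assume that $a>0$.

Write $x^n=(s_n,\xi_n)$, $d_n=d(x^n)$ and $q_n=q(x^n)$. The symbol $\lesssim$ hides constants independent of $n$. For a differentiable function $V$ on $\mathcal H$, put
$$\partial_MV(x)=-\langle\nabla V(x),Mx\rangle,\qquad\partial_SV(x)=-\langle\nabla V(x),Sx\rangle.$$

**Step 1** We reduce (11) to a forward step.

We have $d\le s^2$ and $q=-2\int\chi\xi\xi'\le2\chi_\infty\|\xi\|\|\xi'\|$. Hence $d_n^{13/2}\lesssim\|F_1(x^n)\|$ and $q_n^5\lesssim\|F_2(x^n)\|$. It follows that
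$$d_n\to0,\qquad q_n\to0,\qquad\xi_n\rightharpoonup0.\tag{12}$$
Define the null sequences
$$\Pi_n=d_n^9+q_n^5,\qquad\bar\Pi_n=\max_{k\le n}\vartheta^{n-k}\Pi_k,\qquad\bar\alpha_n=\max_{k\le n}\vartheta^{n-k}\alpha_k,\qquad\omega_n=\eta_n\bar\Pi_n+\bar\alpha_n.$$
Since $g_i(x^n)\lesssim\Pi_n^{2/3}$, condition (S₃) gives
$$\|y^n_{ij}-x^n\|\lesssim\varrho_n:=\bar\Pi_n^{2/3}+\bar\alpha_n.$$
On the segment joining these two points, the derivative of $F_i$ has norm
$$\lesssim(d_n+\varrho_n)^5+(q_n+\varrho_n)^3\lesssim\bar\Pi_n^{5/9}+\bar\alpha_n.$$
As $\frac59+\frac23>1$, we get $\eta_n\|F_i(y^n_{ij})-F_i(x^n)\|=o(\omega_n)$. Therefore
$$x^{n+1}=x^n+\alpha_n(u-x^n)-f^n+o(\omega_n),\tag{13}$$
where $f^n=c_1^nF_1(x^n)+c_2^nF_2(x^n)$ satisfies
$$\|f^n\|\lesssim\eta_n\Pi_n^{2/3}\|x^n\|.\tag{14}$$
In particular, $\|x^{n+1}-x^n\|^2=o(\omega_n)$. So if $\nabla V$ is Lipschitz continuous on bounded sets, then
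$$\begin{aligned}V(x^{n+1})-V(x^n)={}&\alpha_n\langle\nabla V(x^n),u-x^n\rangle\\&+(c_1^ng_1\partial_MV+c_2^ng_2\partial_SV)(x^n)+o(\omega_n).\end{aligned}\tag{15}$$

**Step 2** The sequence $\{\omega_n\}$ satisfies (5).

Put $W=\int\chi\xi^2$, $J=\int\xi|\xi|$, $\ell=\int e|\xi|$, and
$$V=W+(4\chi_\infty+2)\frac{sJ}{\|x\|}+s\,p\,d^2,$$
with the quotient equal to $0$ at the origin. The gradient of $J$ is Lipschitz continuous. The quotient $sJ/\|x\|$ is positively homogeneous of degree two, so its gradient is Lipschitz continuous as well. Thus (15) applies to $V$. The $O$-estimates below are uniform on bounded sets.

The derivative $\partial_S$ annihilates $s$, $\|\xi\|^2$ and $J$. Integration by parts gives $\partial_SW=q$. Hence
$$\partial_SV=q+O(d^2).\tag{16}$$
Next,
$$\partial_Ms=-p,\qquad\partial_Mp=s,\qquad\partial_M\|x\|^2=0,\qquad\partial_MJ=2s\ell,\qquad|\partial_MW|\le2\chi_\infty|s|\ell.$$
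Consider a point with $d>0$. There $|J|\le\|\xi\|^2<s^2$, $|p|\le\ell$, $s^2-p^2\ge d$ and $\partial_Md=-(2s+\tau'(s))p$. Consequently,
$$\partial_M\frac{sJ}{\|x\|}=\frac{2s^2\ell-pJ}{\|x\|}\ge\frac{|s|\ell}2$$
and
$$\partial_M(spd^2)=(s^2-p^2)d^2-2s(2s+\tau'(s))p^2d\ge d^3-O(d\,|s|\ell).$$
Adding these estimates, we find that $\partial_MV\ge d^3$ whenever $d$ is positive and small enough. Where $d=0$, we have $g_1\le q^6$, and $\partial_MV$ is bounded.

Insert these facts and (16) into (15). By (S₂), there are $\gamma,K'>0$ such that, for large $n$,
$$V(x^{n+1})-V(x^n)\ge\gamma\eta_n\Pi_n-K'\eta_n(q_n^6+q_n^4d_n^2)-K'\alpha_n+o(\omega_n).$$
Since $q_n^6\le\Pi_n^{6/5}$ and $q_n^4d_n^2\le\Pi_n^{46/45}$, the second term is $o(\omega_n)$. The sequence $\{V(x^n)\}$ is bounded. So for each $\varepsilon>0$ and all large $k$,
$$\gamma\sum_{n=k}^l\eta_n\Pi_n\le2\sup_n|V(x^n)|+K'\sum_{n=k}^l\alpha_n+\varepsilon\sum_{n=k}^l\omega_n.$$
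On the other hand, $\omega_n\le\sum_{j\le n}\vartheta^{n-j}(\eta_j\Pi_j+\alpha_j)$ because $\{\eta_n\}$ is nonincreasing. Hence
$$\sum_{n=k}^l\omega_n\lesssim1+\sum_{n=k}^l(\eta_n\Pi_n+\alpha_n).$$
For small $\varepsilon$, the last two displays give (5). Lemma 3 is therefore available in the remaining steps.

**Step 3** We prove that $\liminf s_n>0$.

Fix a smooth, concave, nondecreasing function $\psi:[0,\infty)\to[0,2]$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. For $\theta\in(0,1]$ and $s\ne0$, put
$$\Phi_\theta(x)=s\varphi,\qquad\varphi=\sqrt{1+\theta^2\psi(t)}\in[1,2],\qquad t=\frac{\|\xi\|^2}{\theta^2s^2},$$
and let $\Phi_\theta(0,\xi)=0$. Outside the cone $\|\xi\|\le\sqrt2\,\theta|s|$, this function is a constant multiple of $s$. It is therefore smooth away from the origin. It is positively homogeneous of degree one and Lipschitz continuous, and its Hessian is $O(1/\|x\|)$. Concavity gives $\psi\ge t\psi'$ and $0\le\psi'\le1$, so
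$$\frac{\partial\Phi_\theta}{\partial s}=\frac{1+\theta^2(\psi-t\psi')}{\varphi}\ge\frac12,\qquad\nabla_\xi\Phi_\theta=\frac{\psi'(t)}{\varphi s}\,\xi,\qquad\|\nabla_\xi\Phi_\theta\|\le2\theta.\tag{17}$$
We have $\partial_S\Phi_\theta=0$. On the cone $\|\xi\|\le\theta|s|$ we have $\Phi_\theta=\operatorname{sign}(s)\|x\|$, so $\partial_M\Phi_\theta=0$ there.

Suppose that $\theta=1$ or $|s_n|\le\theta$. Then $\tau(s_n)\le\theta^2s_n^2$. Thus either $d_n>0$ and $\partial_M\Phi_\theta(x^n)=0$, or $d_n=0$ and $c_1^ng_1(x^n)=o(\omega_n)$. By (14) and the Hessian bound, in both cases
$$\Phi_\theta(x^n-f^n)=\Phi_\theta(x^n)+o(\omega_n).$$
By (13), $x^{n+1}=(1-\alpha_n)(x^n-f^n)+\alpha_nu+o(\omega_n)$. Using homogeneity and (17), we obtain for these $n$
$$\Phi_\theta(x^{n+1})-\Phi_\theta(x^n)\ge\alpha_n\Big(\frac a2-r_n-\Phi_\theta(x^n)\Big)+o(\omega_n).\tag{18}$$
Here $r_n$ is the supremum of $|\langle\nabla_\xi\Phi_\theta,\zeta\rangle|$ over the nonzero points of a segment lying within $o(1)$ of $x^n$.

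First take $\theta=1$ and $\varepsilon>0$. Along the indices with $\Phi_1(x^n)<-\varepsilon$ we have $|s_n|\ge\varepsilon/2$, so $r_n\to0$ by (12) and (17). Lemma 3 and (18) give $\liminf\Phi_1(x^n)\ge-\varepsilon$. Hence $\liminf s_n\ge0$.

Now choose $\theta$ with $2\theta\|\zeta\|+\theta\le a/4$. For large $n$, the inequality $\Phi_\theta(x^n)<\theta$ implies $|s_n|\le\theta$. By (17), the bracket in (18) is then at least $a/4$. Lemma 3 gives $\liminf\Phi_\theta(x^n)\ge\theta$, and so $\liminf s_n\ge\theta/2$.

**Step 4** We prove that $s_n\to\sigma$.

Put
$$\nu(s)=s^2+\tau(s),\qquad R_n=\|x^n\|^2=\nu(s_n)+\Gamma_n,\qquad\Gamma_n=\|\xi_n\|^2-\tau(s_n)\ge-d_n.$$
On $(0,\infty)$, the function $\nu(s)/s$ is strictly increasing and takes the value $a$ at $\sigma<a$. Applying (15) to $\|x\|^2$ and using $\xi_n\rightharpoonup0$, we get
$$R_{n+1}-R_n=2\alpha_n(as_n-R_n)+o(\omega_n).\tag{19}$$
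Fix $\varepsilon>0$, and let $t_n\ge0$ solve $\nu(t_n)=R_n$. Then $s_n\le t_n+o(1)$. Along the indices with $R_n>\nu(\sigma)+\varepsilon$, the quantity
$$as_n-R_n\le at_n-\nu(t_n)+o(1)$$
eventually stays below a negative constant. Lemma 3, applied to $-R_n$, shows that $\limsup R_n\le\nu(\sigma)$. Hence $\limsup s_n\le\sigma$, and $0<s_n<a$ for large $n$.

If $\Gamma_n>\varepsilon$, then $d_n=0$, so $c_1^ng_1(x^n)=o(\omega_n)$. For large $n$ of this kind, (15) gives
$$\Gamma_{n+1}-\Gamma_n=-\alpha_n\big(2\|\xi_n\|^2+\tau'(s_n)(a-s_n)\big)+o(\omega_n)\le-2\varepsilon\alpha_n+o(\omega_n).$$
By Lemma 3, $\limsup\Gamma_n\le\varepsilon$. Thus $\Gamma_n\to0$.

Finally, consider the large indices with $R_n<\nu(\sigma)-\varepsilon$. By Step 3, the corresponding $s_n$ lie in a compact subset of $(0,\sigma)$. Hence
$$as_n-R_n=as_n-\nu(s_n)+o(1)$$
eventually stays above a positive constant. Lemma 3 and (19) give $\liminf R_n\ge\nu(\sigma)$.

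Therefore $\nu(s_n)\to\nu(\sigma)$, that is, $s_n\to\sigma$. Together with (12), this proves (i). □

**Corollary 2** *Apply method* (1) *to problem* (10), *with any parameters allowed in* [7] *and any starting point $x^0=(a,\zeta)$ with $a\ne0$. Then the iterates do not converge to the solution, even weakly. In particular,* [7, Theorem 1] *becomes false if its assumptions* (A₂) *and* (A₄), *that is, condition* (2) *for $F_1$ and $F_2$, are omitted.*

*Proof* Since $C=Q=\mathcal H$, the sets $T$ in the subgradient extragradient steps equal $\mathcal H$. So (1) reads
$$v^n=x^n-\mu_nF_2(x^n),\qquad y^n=x^n-\delta_n\mu_nF_2(v^n),\qquad z^n=y^n-\lambda_nF_1(y^n),$$
$$x^{n+1}=x^n+\alpha_n(x^0-x^n)-(1-\alpha_n)\big(\lambda_nF_1(z^n)+\delta_n\mu_nF_2(v^n)\big).$$
This is (11) with $m=1$ and $u^n=x^0$. The sequences $\lambda_n,\mu_n,\delta_n$ lie between positive constants, which gives (S₂) with a constant $\eta_n$. Lipschitz continuity gives
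$$\|v^n-x^n\|+\|z^n-x^n\|\lesssim\|F_1(x^n)\|+\|F_2(x^n)\|,$$
which is (S₃). □

**Remark 2** Theorem 2 also covers the usual modifications of (1).

(i) Without constraints, the steps of Korpelevich [11] and Tseng [17] coincide with the subgradient extragradient step. They may be applied in parallel or in succession, with any step-size rule satisfying (S₂). For bounded sequences, the reflected term $2F_i(x^n)-F_i(x^{n-1})$ of [14] also satisfies (S₃).

(ii) An inertial term of size $o(\alpha_n)$ can be absorbed into $u^n$.

(iii) In the viscosity version [15], $u^n=f(x^n)$ for a contraction $f$. Strong convergence to $0$ would imply $u^n\to f(0)$. It is therefore impossible when the first component of $f(0)$ is nonzero.

Problem (10) satisfies (B), so Algorithm 1 solves it from every starting point. That algorithm escapes Theorem 2 because it normalizes the two mappings separately, so that the coefficients of $F_1$ and $F_2$ are not subject to (S₂).

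## 5 Conclusion

Lipschitz continuity and pseudomonotonicity do not suffice for the Halpern subgradient extragradient method for the SVIP, nor for any scheme of the form (11) satisfying (S₁)–(S₃). One fixed problem defeats all of them for every anchor outside a hyperplane. For bounded iterates on this problem, either the residuals fail to vanish or the iterates converge weakly to an explicit point that is not a solution. We have not determined which alternative occurs for given parameters.

The SVIP can nevertheless be solved without weak continuity, at a fixed cost per iteration. Under condition (B), and in particular for hemicontinuous mappings that are pseudomonotone on the whole space, Algorithm 1 converges strongly to the nearest solution of every solvable problem. We do not claim a rate of convergence.
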